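\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle #1,\,#2\rangle}
\def\ba{\mathbf{a}} \def\bc{\mathbf{c}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\bx{\mathbf{x}} \def\by{\mathbf{y}}
\def\err{{\rm err}} \def\vol{{\rm vol}}

\ShortHeadings{Convex Clustering and the Bayes Error}{}
\firstpageno{1}

\begin{document}

\title{Convex Clustering: Overlapping Clusters,\\ Sparse Weights and the Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
In practice, convex clustering is run with Gaussian weights on a $k$-nearest-neighbor graph, and on data whose clusters overlap. The known recovery guarantees do not cover this situation. We prove that this same model attains the error rate of the Bayes classifier. For a nonparametric class of mixtures with connected, possibly non-convex components and small Bayes error $\eps^*$, the optimal solution has one large, exactly fused cluster per component. It misclassifies at most a fraction $\eps^*$ of the points, times a polynomial in a regularity parameter of the mixture. This holds along a long interval of the clustering path, and $O(\log(1/\eps^*))$ neighbors suffice however large the sample is. The data may lie on a manifold, with polynomial dependence on the ambient dimension. For Gaussian mixtures with arbitrary covariances in fixed dimension, and for shapes such as half-moons observed in Gaussian noise, the error is $\eps^*\,{\rm polylog}(1/\eps^*)$, so its exponent is the best possible for any method. For Gaussian mixtures we also show that this number of neighbors is necessary up to a constant, and that perfect recovery occurs down to the information-theoretic threshold. The main tool is a monotonicity formula that proves exact fusion on an arbitrary weighted graph without a dual certificate.
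\end{abstract}

\section{Introduction}

A clustering method is judged by the number of points that it puts in the wrong group. When the data are drawn from a mixture, the benchmark is the Bayes error, the error of the best classifier that knows every component. Methods known to approach this benchmark typically rely on a parametric model, on the number of components and on a good initialization.

The convex clustering model of \citet{pelckmans05}, \citet{lindsten11} and \citet{hocking11} uses none of these. For observations $\ba_1,\ldots,\ba_n\in\R^d$ and $\gamma>0$, it computes the unique solution $\bx_1^*,\ldots,\bx_n^*$ of
\begin{equation}\label{eq:model}
\min_{\bx_1,\ldots,\bx_n\in\R^d}\ \frac12\sum_{i=1}^n\norm{\bx_i-\ba_i}^2+\gamma\sum_{i<j}w_{ij}\norm{\bx_i-\bx_j},
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm. Two observations are in the same cluster when $\bx_i^*=\bx_j^*$. Following \citet{chi15}, the weights are usually
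\begin{equation}\label{eq:weights}
w_{ij}=\begin{cases}\exp(-\phi\norm{\ba_i-\ba_j}^2)&\mbox{if }\{i,j\}\in\mathcal{E},\\ 0&\mbox{otherwise,}\end{cases}
\end{equation}
where $\mathcal{E}$ is a $k$-nearest-neighbor graph. \citet{sun21} solved this model for $200{,}000$ points with $k=10$, and used it to recover half-moons, shells and unbalanced Gaussians.

The theory has not explained this success. For uniform weights, perfect recovery of well separated clusters was proved by \citet{zhu14} and \citet{panahi17}. \citet{jiang20} showed that the central part of each component of a Gaussian mixture is recovered, and pointed out that their main tool is not available for unequal weights. But uniform weights can only produce clusters that lie in disjoint balls \citep{nguyen21}, and they fail even on two nearby disjoint balls \citep{dunlap24}.

For general weights, \citet{sun21} proved a perfect recovery theorem. It needs a positive weight on every pair within a cluster, which excludes (\ref{eq:weights}) once a cluster has more than $2k+1$ points. \citet{chi19} recover a tree when the weights reflect that tree. \citet{rosen26} give estimation error bounds for connected graphs, in the line of \citet{tan15}. The result closest to ours is that of \citet{dunlap22}, who use local exponential weights. They assume that the components have disjoint, star-shaped supports, and prove that the $\bx_i^*$ approach the component means in mean square. This does not show that any two of the $\bx_i^*$ are equal.

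Thus, as far as we know, it has been open whether (\ref{eq:model})--(\ref{eq:weights}) with a small $k$ finds the components of a fixed mixture of two Gaussians as $n\to\infty$. We show that it does when the overlap is small, that it does so with nearly the least possible error, and that the components need not be Gaussian or convex. The paper makes three contributions.
\begin{itemize}
\item[1.] We prove a deterministic recovery theorem for arbitrary weights that tolerates overlap (Theorem~\ref{thm:det}). If balanced cuts of a set of points are expensive compared with the total weight leaving the set, then most of the set fuses exactly, and the remainder satisfies an explicit cut inequality.
\item[2.] Our main result (Theorem~\ref{thm:main}) is that (\ref{eq:model})--(\ref{eq:weights}) attains the Bayes error on nonparametric mixtures, up to a factor polynomial in a regularity parameter. The required number of neighbors does not grow with $n$, so the theorem covers graphs with $O(n)$ edges, far below the connectivity threshold.
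\item[3.] For Gaussian mixtures and noisy shapes we obtain the optimal error exponent (Corollary~\ref{cor:shapes}). For Gaussian mixtures we also obtain the sharp threshold for perfect recovery (Corollary~\ref{cor:perfect}) and a matching lower bound on $k$ (Proposition~\ref{prop:k}).
\end{itemize}

Section~\ref{sec:related} compares these results with what is known for other methods, and Section~\ref{sec:prelim} sets up the notation. Sections~\ref{sec:det} and~\ref{sec:stat} contain the deterministic and the statistical theory. Section~\ref{sec:examples} treats the examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work Based on Other Clustering Methods}\label{sec:related}

For spherical Gaussian components with variance $\sigma^2$ and minimum separation $\Delta$, the optimal error is $\exp(-(1+o(1))\Delta^2/(8\sigma^2))$. It is attained by Lloyd's algorithm from a good initialization \citep{lu16} and by spectral clustering \citep{loffler21}. The semidefinite relaxation of K-means attains the perfect recovery threshold \citep{chenyang21}. For unequal covariances in fixed dimension, \citet{chenzhang24} attain the optimal exponent by a version of Lloyd's algorithm that estimates the covariances. These methods are designed for ellipsoidal clusters and take the number of clusters as input. On the other hand, the results for spherical components allow noise of high dimension, which ours do not.

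For nonparametric mixtures with small overlap, \citet{schiebinger15} and \citet{garcia21} describe the geometry of spectral embeddings. Neighborhood graphs also identify density clusters once the points of low estimated density have been deleted \citep{maier09,chaudhuri10}. In our setting nothing is deleted. The graph joins different components through the valleys of the density, and the convex program has to find these valleys by itself.

\section{Preliminaries and Notation}\label{sec:prelim}

We write $B(\bx,t)$ for the closed ball and $w(S,T)=\sum_{i\in S,\,j\in T}w_{ij}$ for disjoint index sets $S,T$. The optimality condition of (\ref{eq:model}) provides vectors $\bv_{ij}=-\bv_{ji}$ with $\norm{\bv_{ij}}\le1$ such that
\begin{equation}\label{eq:kkt}
\bx_i^*-\ba_i+\gamma\sum_{j\ne i}w_{ij}\bv_{ij}=0\ \ \mbox{for all $i$},\qquad
\bv_{ij}=\frac{\bx_i^*-\bx_j^*}{\norm{\bx_i^*-\bx_j^*}}\ \ \mbox{if }\bx_i^*\ne\bx_j^*.
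\end{equation}
The \emph{mutual} $k$-nearest-neighbor graph joins two points if each is among the $k$ nearest neighbors of the other. The \emph{symmetric} graph joins them if at least one is. Unless stated otherwise, $\mathcal{E}$ is any graph between these two.

Let $M\subset\R^d$ be closed, and let $\vol$ be $m$-dimensional Hausdorff measure on $M$. The basic case is $M=\R^d$ and $m=d$. A mixture is a probability density $f=f_1+\cdots+f_K$ with respect to $\vol$, where $f_\alpha\ge0$ has mass $\pi_\alpha$ and mean $\mu_\alpha=\pi_\alpha^{-1}\int\bx f_\alpha$. The pairs $(\ba_i,z_i)$ are independent, with $\P(\ba_i\in A,\,z_i=\alpha)=\int_Af_\alpha$. The Bayes rule assigns $\bx$ to a maximizer of $f_\alpha(\bx)$, and its error is
$$\eps^*=\int\Big(f-\max_\alpha f_\alpha\Big)\,d\vol .$$

\begin{definition}
Given a partition of the observations, assign the labels $1,\ldots,K$ to its $K$ largest clusters. The error of the partition is the fraction of indices $i$ that do not receive the label $z_i$, minimized over the $K!$ assignments. Points in all other clusters count as errors. We write $\err(\gamma)$ for the error of the partition given by (\ref{eq:model}).
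\end{definition}

We use two Chernoff bounds for a binomial variable $X$:
\begin{equation}\label{eq:chernoff}
\P(X\le\E X/2)\le e^{-\E X/8},\qquad \P(X\ge t)\le e^{-t}\ \ \mbox{for }t\ge8\,\E X .
\end{equation}

\begin{proposition}\label{prop:lower}
For any clustering method, even one that knows $f_1,\ldots,f_K$, the error is at most $\eps^*/2$ with probability at most $K!\,e^{-n\eps^*/8}$.
\end{proposition}
\begin{proof}
Given the observations, the labels are independent, and any guess of $z_i$ is wrong with probability at least $1-\max_\alpha f_\alpha(\ba_i)/f(\ba_i)$. So for each assignment the number of errors stochastically dominates a binomial variable with parameters $n$ and $\eps^*$. Apply (\ref{eq:chernoff}).
\end{proof}

The next definition measures the complexity of a mixture by one number $L$.

\begin{definition}\label{def:regular}
Fix $m\ge2$ and $\Lambda\ge2$. Let $L\ge2$, $r=1/L$ and $0<\eps<1$. A mixture is $(L,\eps)$-regular if the following hold for all $\alpha$.
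\begin{itemize}
\item[(R1)] \emph{Geometry.} We have $d\le L$, and $\vol(B(0,R))\le LR^m$ for $R\ge L$. For each $\bx\in M$ there is a $\Lambda$-bi-Lipschitz map from $[0,r]^m$ into $M$ whose image $Q_{\bx}$ contains $M\cap B(\bx,r/\Lambda)$.
\item[(R2)] \emph{Smoothness and tails.} The function $\log\max\{f_\alpha,\eps\}$ is $L$-Lipschitz on $M$, and $f(\bx)\le\eps\,e^{1-\norm{\bx}/L}$ for $\norm{\bx}\ge L$.
\item[(R3)] \emph{Connectedness.} For every $t\ge\eps$, any two points of $\{f_\alpha\ge Lt\}$ are joined by a path in $\{f_\alpha\ge t\}$.
\item[(R4)] \emph{Non-degeneracy.} We have $\pi_\alpha\ge1/L$, and $\norm{\mu_\alpha-\mu_\beta}\ge1/L$ for $\beta\ne\alpha$.
\end{itemize}
\end{definition}

Condition (R3) says that no component has a deep valley of its own. Nothing is assumed about convexity, and the convex hulls of the components may intersect. Note that $K\le L$.

\section{Theoretical Guarantee for General Weights}\label{sec:det}

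In this section the data and the weights $w_{ij}=w_{ji}\ge0$ are arbitrary. For an index set $I$ with $|I|\ge2$, define its mean, radius and outgoing weight by
$$\bar\ba_I=\frac1{|I|}\sum_{i\in I}\ba_i,\qquad R_I=\max_{i\in I}\norm{\ba_i-\bar\ba_I},\qquad W_I=w(I,I^c),$$
and the weight of its cheapest balanced cut by
$$H_I=\min\big\{w(S,I\setminus S)\ :\ S\subset I,\ \min\{|S|,|I\setminus S|\}\ge|I|/32\big\}.$$

\subsection{The Known Guarantee of Perfect Recovery}

For disjoint index sets $I_1,\ldots,I_K$, put
$$\gamma_{\max}=\min_{\alpha\ne\beta}\frac{\norm{\bar\ba_{I_\alpha}-\bar\ba_{I_\beta}}}{W_{I_\alpha}/|I_\alpha|+W_{I_\beta}/|I_\beta|}.$$

\begin{theorem}[\citealp{sun21}]\label{thm:sty}
Let $I_1,\ldots,I_K$ be a partition with distinct means. Suppose that for all $\alpha$ and all distinct $i,j\in I_\alpha$,
$$\theta_{ij}:=|I_\alpha|w_{ij}-\sum_{\beta\ne\alpha}\big|w(\{i\},I_\beta)-w(\{j\},I_\beta)\big|>0
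\quad\mbox{and}\quad\gamma\ge\frac{\norm{\ba_i-\ba_j}}{\theta_{ij}} .$$
If $\gamma<\gamma_{\max}$, then the clusters of (\ref{eq:model}) are $I_1,\ldots,I_K$.
\end{theorem}

The proof writes down vectors $\bv_{ij}$ that satisfy (\ref{eq:kkt}) for the given partition. When components overlap, the partition produced by (\ref{eq:model}) is not known in advance, and it may contain many small clusters. We therefore argue directly about the unknown solution.

\subsection{A Recovery Guarantee That Tolerates Overlap}

\begin{theorem}\label{thm:det}
Let $I$ be an index set with $N=|I|\ge2$.
\begin{itemize}
\item[(a)] If
$$2W_I+\frac{NR_I}{\gamma}<\frac{H_I}{8\sqrt d},$$
then there is a point $\bc$ such that $F=\{i\in I:\bx_i^*=\bc\}$ has more than $N/2$ elements.
\item[(b)] Whenever such a point $\bc$ exists, the set $S=I\setminus F$ satisfies
\begin{align}
w(S,F)&\le w(S,I^c)+\Big(\frac{4W_I}{N}+\frac{2R_I}{\gamma}\Big)|S|,\label{eq:cut}\\
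\norm{\bc-\bar\ba_I}&\le\frac{4\gamma W_I+2R_I|S|}{N}.\label{eq:center}
\end{align}
\end{itemize}
\end{theorem}

One may picture the solution as a network of segments $[\bx_i^*,\bx_j^*]$ under tensions $\gamma w_{ij}$. The first step of the proof bounds the weighted length of this network in a ball by a multiple of the radius. It is a version of the monotonicity formula for stationary networks \citep{allard76}. Since the bound holds at every scale, the solution cannot be spread out at any positive scale.

\medskip
\begin{proof}
We drop the subscript $I$, write $\bx_i=\bx_i^*$, and put $\Phi=2W+NR/\gamma$. Let $\bar\bx$ be the mean of the $\bx_i$ over $I$. Summing (\ref{eq:kkt}) over $I$ gives
\begin{equation}\label{eq:mean}
N\norm{\bar\bx-\bar\ba}\le\gamma W .
\end{equation}

(a1) \emph{Length in a ball.} Let $B=B(\by,T)$ be any ball, and let $\ell_{ij}$ be the length of $[\bx_i,\bx_j]\cap B$. We claim that
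\begin{equation}\label{eq:mono}
\sum_{i<j,\ i,j\in I}w_{ij}\ell_{ij}\le T\Phi .
\end{equation}
Let $\xi(\bx)=\Pi_B(\bx)-\by$, where $\Pi_B$ is the projection onto $B$. The map $\xi$ is monotone and $\norm{\xi}\le T$. If $\bx_i\ne\bx_j$, the function $t\mapsto\inprod{\bv_{ij}}{\xi(\bx_j+t\bv_{ij})}$ is nondecreasing, and it has slope one while $\bx_j+t\bv_{ij}$ is in $B$. Hence
$$\inprod{\bv_{ij}}{\xi(\bx_i)-\xi(\bx_j)}\ge\ell_{ij},$$
and this also holds if $\bx_i=\bx_j$. Take the inner product of (\ref{eq:kkt}) with $\xi(\bx_i)$ and sum over $I$ to get
$$\gamma\sum_{i<j,\ i,j\in I}w_{ij}\ell_{ij}\le\gamma WT+\sum_{i\in I}\inprod{(\ba_i-\bar\ba)+(\bar\ba-\bar\bx)+(\bar\bx-\bx_i)}{\xi(\bx_i)} .$$
The first two parts of the last sum are at most $NRT$ and $\gamma WT$, by (\ref{eq:mean}). The third equals $\sum_{i\in I}\inprod{\bar\bx-\bx_i}{\xi(\bx_i)-\xi(\bar\bx)}$, which is nonpositive. This proves (\ref{eq:mono}).

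(a2) \emph{Concentration.} Let $g:\R^d\to\R$ be $1$-Lipschitz and constant outside a ball of radius $T$. Then $|g(\bx_i)-g(\bx_j)|\le\ell_{ij}$. With $S_t=\{i\in I:g(\bx_i)>t\}$, (\ref{eq:mono}) gives
$$\int_{\R}w(S_t,I\setminus S_t)\,dt=\sum_{i<j,\ i,j\in I}w_{ij}|g(\bx_i)-g(\bx_j)|\le T\Phi .$$
The integrand is at least $H$ for $t$ between the $\lceil N/32\rceil$-th smallest and the $\lceil N/32\rceil$-th largest of the values $g(\bx_i)$. So, with fewer than $N/16$ exceptions, these values lie in one interval of length $T\Phi/H<T/(8\sqrt d)$.

(a3) \emph{Fusion.} Let $B(\bc,\rho)$ be a ball of least radius that contains $\bx_i$ for more than $N/2$ indices $i\in I$. We must show that $\rho=0$. Suppose that $\rho>0$.

Apply (a2) to $g(\bx)=\min\{\norm{\bx-\bc},2\rho\}$ with $T=2\rho$. The interval has length less than $\rho/4$ and contains a value at most $\rho$. So $\bx_i\in B(\bc,2\rho)$ with fewer than $N/16$ exceptions.

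Next, for a unit vector $\bu$, let $g(\bx)$ be $\inprod{\bu}{\bx-\bc}$ truncated so that its absolute value is at most $(4\rho-\norm{\bx-\bc})_+$. This function is $1$-Lipschitz, vanishes outside $B(\bc,4\rho)$, and equals $\inprod{\bu}{\bx-\bc}$ on $B(\bc,2\rho)$. By (a2), with fewer than $N/8$ exceptions in total, the numbers $\inprod{\bu}{\bx_i}$ lie in an interval of length less than $\rho/(2\sqrt d)$. So for every $\bu$, fewer than $N^2/4$ ordered pairs in $I$ satisfy
\begin{equation}\label{eq:pair}
|\inprod{\bu}{\bx_i-\bx_j}|\ge\frac{\rho}{2\sqrt d}.
\end{equation}
On the other hand, by the minimality of $\rho$, each $i\in I$ has at least $N/2$ indices $j\in I$ with $\norm{\bx_i-\bx_j}\ge\rho$. A coordinate of a uniform random unit vector has absolute value at least $1/(2\sqrt d)$ with probability at least $1/2$. So for a random $\bu$, the expected number of pairs satisfying (\ref{eq:pair}) is at least $N^2/4$. This contradiction proves (a).

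(b) For $i\in S$ let $\bu_i=(\bx_i-\bc)/\norm{\bx_i-\bc}$. If $j\in F$, then $\inprod{\bv_{ij}}{\bu_i}=1$. If $j\in S$, then $\inprod{\bv_{ij}}{\bu_i-\bu_j}\ge0$, because the gradient of $\norm{\cdot-\bc}$ is monotone. Also $\inprod{\bx_i-\ba_i}{\bu_i}\ge\norm{\bx_i-\bc}-R-D$, where $D=\norm{\bc-\bar\ba}$. Taking the inner product of (\ref{eq:kkt}) with $\bu_i$ and summing over $S$ gives
\begin{equation}\label{eq:rest}
\sum_{i\in S}\norm{\bx_i-\bc}+\gamma\,w(S,F)\le|S|(R+D)+\gamma\,w(S,I^c).
\end{equation}
By (\ref{eq:mean}) and (\ref{eq:rest}),
$$ND\le\gamma W+\sum_{i\in S}\norm{\bx_i-\bc}\le2\gamma W+|S|(R+D).$$
Since $|S|\le N/2$, this gives (\ref{eq:center}), and hence $R+D\le2R+4\gamma W/N$. Substituting this into (\ref{eq:rest}) gives (\ref{eq:cut}).
\end{proof}

Inequality (\ref{eq:cut}) says that, up to a small term, the points left out are attached more strongly to the outside of $I$ than to $F$. The dimension does not appear in it. In terms of edge expansion, we obtain the following counterpart of Theorem~\ref{thm:sty}.

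\begin{corollary}
Let $I_1,\ldots,I_K$ be disjoint, with distinct means. They need not cover the data. Suppose that there is $h>0$ such that, for each $I=I_\alpha$,
$$w(S,I\setminus S)\ge h|S|\ \mbox{ for all $S\subset I$ with $|S|\le|I|/2$},\qquad W_I<\frac{h|I|}{1024\sqrt d},\qquad\gamma\ge\frac{512\sqrt d\,R_I}{h}.$$
Then all but $2W_{I_\alpha}/h$ points of $I_\alpha$ lie in one cluster of (\ref{eq:model}). These $K$ clusters are distinct if $\gamma<\gamma_{\max}/5$.
\end{corollary}
\begin{proof}
We have $H_I\ge h|I|/32$, so Theorem~\ref{thm:det}(a) applies. By (\ref{eq:cut}), $h|S|\le W_I+h|S|/2$. Then (\ref{eq:center}) gives $\norm{\bc-\bar\ba_I}\le5\gamma W_I/|I|$.
\end{proof}

\section{Statistical Guarantee of the Nearest-Neighbor Model}\label{sec:stat}

We now state the main result. The natural unit for the tuning parameter is
$$\gamma_n=n^{1/m}k^{-1-1/m}.$$

\begin{theorem}\label{thm:main}
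There is a constant $C_*=C_*(m,\Lambda)$ with the following property. Let the data be drawn from an $(L,\eps)$-regular mixture, and use the weights (\ref{eq:weights}), where
$$\eps^*\le\eps\le L^{-5C_*},\qquad C_*\log(1/\eps)\le k\le\eps n,\qquad0\le\phi\le L^2 .$$
Then, with probability at least $1-k/(L\eps n)$, the following hold simultaneously for all $\gamma\ge L^{C_*}\gamma_n$.
\begin{itemize}
\item[(i)] There are points $\bc_1,\ldots,\bc_K$ such that $\bx_i^*=\bc_{z_i}$ for all but $L^{C_*}\eps n$ indices $i$.
\item[(ii)] If also $\gamma\le L^{-C_*}\eps^{-(1-1/m)}\gamma_n$, then these points are distinct and
$$\err(\gamma)\le L^{C_*}\eps .$$
\end{itemize}
\end{theorem}

The interval for $\gamma$ in (ii) is nonempty, and the ratio of its endpoints is $L^{-2C_*}\eps^{-(1-1/m)}$. For $\eps=\eps^*$, the error bound matches Proposition~\ref{prop:lower} up to the factor $L^{C_*}$. In the examples of Section~\ref{sec:examples}, $L$ is a power of $\log(1/\eps)$.

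The intuition is as follows. A cut of a nearest-neighbor graph through a region of density $f$ costs a multiple of $f^{1-1/m}$ per unit area \citep{maier13}. So it is cheap to cut around a component at a density level near $\eps$, and the same price can only cut off a fraction of about $\eps$ from inside the component. We prove these two statements in Sections~\ref{sec:cores} and~\ref{sec:iso}, and then apply Theorem~\ref{thm:det}.

Throughout this section, $c$ and $C$ denote positive constants that depend only on $m$ and $\Lambda$. We write $X\asymp Y$ if $cY\le X\le CY$, and $X\lesssim Y$ if $X\le L^CY$. The constant $C_*$ is chosen last, and large in terms of all the others. We put
$$q=\frac m{m-1}\in(1,2],\qquad\Theta=\frac n{\gamma_n}=k^{1+1/m}n^{1-1/m},\qquad\nu=\frac{\eps n}k\ge1 .$$

\subsection{The Cores and Their Outgoing Weight}\label{sec:cores}

The charts in (R1) give
\begin{equation}\label{eq:vol}
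\vol(B(\bx,t))\asymp t^m\qquad(\bx\in M,\ 0<t\le r/\Lambda).
\end{equation}
Comparing volumes, we see that for $R\ge L$ and $0<t\le r$,
\begin{equation}\label{eq:pack}
\mbox{a $t$-separated subset of $M\cap B(0,R)$ has at most $CLR^mt^{-m}$ points.}
\end{equation}

If two components both exceed some $t\ge e\eps$ at $\bx$, then by (R2) both exceed $t/e$ on $M\cap B(\bx,r/\Lambda)$. This forces $\eps\ge\eps^*\ge ctr^m$. So for $\lambda_0=CL^m\eps$ with $C$ large, at most one component exceeds $\lambda_0$ at any point.

Let $\lambda=L\lambda_0$. The sets $\{f_\alpha>\lambda\}$ are disjoint and contained in $B(0,L)$, and $f\le2f_\alpha$ on $\{f_\alpha>\lambda\}$. By (R2) we can fix $\lambda_1=C\lambda\ge e\lambda$ such that
\begin{equation}\label{eq:flat}
f_\alpha(\bx)\ge\lambda_1\quad\Longrightarrow\quad f_\alpha\ge e\lambda\ \mbox{ and }\ f\asymp f_\alpha(\bx)\ \mbox{ on }M\cap B(\bx,2\Lambda\sqrt m\,r).
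\end{equation}
Note that $\lambda_1\lesssim\eps$. We call an index $i$ \emph{low} if $\max_\alpha f_\alpha(\ba_i)\le e\lambda_1$.

\begin{lemma}\label{lem:cores}
With probability at least $1-1/(2L\eps n)$, the number of low indices is $\lesssim\eps n$, and there are index sets $I_1,\ldots,I_K$ such that
\begin{itemize}
\item[(a)] $\{i:f_\alpha(\ba_i)\ge e\lambda\}\subset I_\alpha\subset\{i:f_\alpha(\ba_i)>\lambda\}$;
\item[(b)] $I_\alpha$ differs from $\{i:z_i=\alpha\}$ in $\lesssim\eps n$ indices;
\item[(c)] $|I_\alpha|\ge n/(2L)$, $R_{I_\alpha}\le2L$ and $\norm{\bar\ba_{I_\alpha}-\mu_\alpha}\lesssim\sqrt\eps$;
\item[(d)] $W_{I_\alpha}\lesssim\Theta\,\eps^{1/q}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Y=\sum_{i\ {\rm low}}\exp(\norm{\ba_i}/(3L))$, and let $Y'$ be the number of errors of the Bayes rule. At a low point, $f\lesssim\eps$. By the volume bound in (R1) and the tail bound in (R2), the contribution of one index to $Y$ has first and second moments $\lesssim\eps$. The same is true for $Y'$, and $\E\norm{\ba_i}^2\lesssim1$. By Chebyshev's inequality, with the stated probability, for all $\alpha$,
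\begin{equation}\label{eq:cheb}
Y+Y'\lesssim\eps n,\qquad\big|\#\{i:z_i=\alpha\}-n\pi_\alpha\big|+\Big\|\sum_{i:z_i=\alpha}\ba_i-n\pi_\alpha\mu_\alpha\Big\|\lesssim\sqrt\eps\,n .
\end{equation}
We work on this event. There are at most $Y$ low indices.

Any set $I_\alpha$ that satisfies (a) differs from $\{i:z_i=\alpha\}$ only in low indices and errors of the Bayes rule. Points that are not low lie in $B(0,L)$, so the sum of $1+\norm{\ba_i}$ over these indices is $\lesssim Y+Y'$. Thus (b) and (c) follow from (a), (\ref{eq:cheb}) and (R4).

To obtain (d), we use the $L$-Lipschitz function $\chi=\min\{1,\log\max\{f_\alpha/\lambda,1\}\}$. For $0\le t<1$, the set $\{i:\chi(\ba_i)>t\}$ satisfies (a). The average over $t$ of its outgoing weight is
$$V=\sum_{i<j}w_{ij}|\chi(\ba_i)-\chi(\ba_j)|,$$
so it suffices to bound $V$. Let $\rho_i$ be the distance from $\ba_i$ to its $k$-th nearest neighbor. If $i$ is not low, then $\chi$ is constant on $M\cap B(\ba_i,r)$. Since $w_{ij}\le1$,
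\begin{equation}\label{eq:V}
V\le kL\sum_{i\ {\rm low}}\min\{r,\rho_i\}+k\cdot\#\{i\mbox{ not low}:\rho_i>r\}.
\end{equation}

We bound both terms by a classical packing argument \citep[see][]{steele97}. If $\rho_i>t$, then $B(\ba_i,t)$ contains at most $k$ observations. Taking a maximal $t$-separated set of such points and using (\ref{eq:pack}), we get
$$\#\{i:\norm{\ba_i}\le R,\ \rho_i>t\}\le CkLR^mt^{-m}\qquad(R\ge L,\ t\le r).$$
So the second term in (\ref{eq:V}) is $\lesssim k^2$, and $k^2\le\Theta\eps^{1/q}$ because $k\le\eps n$. Moreover, if the points with indices in $J$ lie in $B(0,R)$, then, as $m\ge2$,
$$\sum_{i\in J}\min\{r,\rho_i\}\le\int_0^r\min\{|J|,\,CkLR^mt^{-m}\}\,dt\le CR\,(kL)^{1/m}|J|^{1/q}.$$
Apply this, for $l=1,2,\ldots$, to the low indices with $(l-1)L\le\norm{\ba_i}<lL$. There are at most $Ye^{-(l-1)/3}$ of them. Summing over $l$ shows that the first term in (\ref{eq:V}) is $\lesssim k^{1+1/m}Y^{1/q}\lesssim\Theta\eps^{1/q}$.
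\end{proof}

\subsection{An Isoperimetric Inequality for the Nearest-Neighbor Graph}\label{sec:iso}

Since $k$ does not grow with $n$, the graph has holes and small isolated components everywhere. We must show that a cut cannot save much by passing through these defects. We use a contour argument of the kind developed for supercritical percolation \citep{benjamini03,mathieu04}, with the parity argument of \citet{timar13}. We also need the following consequence of the edge-isoperimetric inequality of \citet{bollobas91}: if $A$ contains at most half of the vertices of the grid graph $\{1,\ldots,\ell\}^m$, and $\partial A$ is its edge boundary, then
\begin{equation}\label{eq:grid}
|A|\le|\partial A|^q .
\end{equation}

Let $r_0=r/(4\Lambda)$, and fix a maximal $r_0$-separated subset of $M$, which we call the net. A net point $\bx$ is \emph{$\alpha$-dense} if $f_\alpha(\bx)\ge\lambda_1$. By (\ref{eq:pack}), the number of dense net points is $\lesssim1$. Let $J_{\bx}=\{i:\ba_i\in Q_{\bx}\}$.

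\begin{lemma}\label{lem:local}
With probability at least $1-1/(2L\nu)$, the following hold for all $\alpha$ and every $\alpha$-dense net point $\bx$. The number of observations in $B(\bx,r_0)$ is $\asymp nf_\alpha(\bx)r^m$, and every $S\subset J_{\bx}$ satisfies
\begin{equation}\label{eq:local}
\min\{|S|,|J_{\bx}\setminus S|\}\lesssim n\Big(\frac{w(S,J_{\bx}\setminus S)}{\Theta}\Big)^q+\eps n .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau=\lceil L^{C_1}\nu\rceil$. We show that the assertions fail for a given $\bx$ with probability at most $C/\tau$. A union bound then proves the lemma, if $C_1=C_1(m,\Lambda)$ is large enough.

Put $p=f_\alpha(\bx)$, so that $npr^m\ge\eps n\ge k$. The first assertion follows from (\ref{eq:vol}), (\ref{eq:flat}) and (\ref{eq:chernoff}). Its failure probability is at most $2e^{-c\eps n}\le C/\tau$, because $\eps n\ge C_*\log L$.

(1) \emph{Good cells.} Divide $[0,r]^m$ into $\ell^m$ equal cubes, where $\ell=\lceil C_2(npr^m/k)^{1/m}\rceil$. We call their images in $Q_{\bx}$ cells, and regard them as the vertices of a grid graph. Two points in the same cell or in adjacent cells are within distance $D=2\Lambda\sqrt m\,r/\ell$. The \emph{halo} of a cell is the ball of radius $2D$ about the image of its center.

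By (\ref{eq:vol}) and (\ref{eq:flat}), we can fix $C_2$ so large that $2D\le r/\Lambda$ and each halo contains at most $k/8$ observations in expectation. Each cell then contains at least $2c_0k$ observations in expectation, for some $c_0=c_0(m,\Lambda)>0$. In particular $\ell^m\le Cn/k$.

A cell is \emph{good} if it contains at least $c_0k$ observations and its halo contains at most $k$. Otherwise it is bad. Two observations in the same good cell, or in adjacent good cells, are mutual $k$-nearest neighbors. Their weight is at least $e^{-\phi D^2}\ge e^{-1}$.

For every set $T$ of cells,
\begin{equation}\label{eq:bad}
\P(\mbox{all cells in $T$ are bad})\le e^{-ck|T|}.
\end{equation}
Indeed, on this event some subset $T'$, containing at least half of $T$, consists of cells that are bad for the same reason. There are at most $2^{|T|+1}$ choices of subset and reason. If the cells of $T'$ have too few points, apply the first bound in (\ref{eq:chernoff}) to their union. If their halos have too many, select $c|T'|$ disjoint halos and apply the second bound to their union. The selection is possible because each halo meets at most $C$ others. As $k$ is large, (\ref{eq:bad}) follows.

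The condition on $k$ gives $\ell^me^{-ck}\le\nu$, and hence $\binom{\ell^m}{\tau}e^{-ck\tau}\le(e\nu/\tau)^\tau\le e^{-\tau}$. By (\ref{eq:bad}), (\ref{eq:chernoff}) and union bounds, except with probability $2e^{-\tau}$, there are at most $\tau$ bad cells, and every set of at most $\tau$ cells contains at most $k\tau$ observations. In that case
\begin{equation}\label{eq:count}
\mbox{any $j$ cells contain at most $k(j+\tau)$ observations.}
\end{equation}

(2) \emph{Weak contours.} Say that two grid edges touch if they lie on a common unit square. A \emph{contour} is a set of grid edges that is connected under this relation. There are at most $\ell^mC^s$ contours with $s$ edges. A contour is \emph{weak} if at least half of its edges have a bad endpoint.

Let $U_s$ be the largest number of disjoint weak contours with $s$ edges. If $u$ given disjoint contours of this size are all weak, then at least $us/(4m)$ of their at most $2us$ endpoints are bad. By (\ref{eq:bad}) and the condition on $k$,
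$$\P(U_s\ge u)\le\frac{(\ell^mC^s)^u}{u!}\,4^{us}e^{-ckus/(4m)}\le\frac{(\nu e^{-s})^u}{u!}\le\Big(\frac{e\nu e^{-s}}{u}\Big)^u .$$
Take $u=\lfloor\tau s^{-4}\rfloor+1$. Since $\tau/\nu$ is large, the last expression is at most $e^{-su/2}$, and $su\ge\max\{s,\tau^{1/4}\}$. Summing over $s$, we find that except with probability $Ce^{-\tau^{1/4}/4}\le C/\tau$, we have $U_s\le\tau s^{-4}$ for all $s$. Then
\begin{equation}\label{eq:weak}
\sum_{s\ge1}s^2U_s\le2\tau .
\end{equation}

(3) \emph{The inequality.} Assume the events in (1) and (2). Fix $S\subset J_{\bx}$ and put $h=w(S,J_{\bx}\setminus S)/k^2$. Color a cell black if at least half of its observations belong to $S$, and white otherwise.

A point on the minority side of a good cell has at least $c_0k/2$ neighbors on the other side. So there are at most $Ckh$ such points. A bichromatic grid edge between good cells accounts for cut weight at least $ck^2$. So there are at most $Ch$ such edges.

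Split the set of all bichromatic edges into maximal contours $\Gamma$. A unit square has an even number of bichromatic edges, and they all belong to the same $\Gamma$. Unit squares generate the cycle space of the grid, so each $\Gamma$ meets every cycle in an even number of edges. Therefore $\Gamma=\partial A_\Gamma$ for a set $A_\Gamma$ containing at most half of the cells. Modulo $2$, the indicator of the black cells and $\sum_\Gamma\mathbf{1}_{A_\Gamma}$ change across the same edges. It follows that all cells outside $\bigcup_\Gamma A_\Gamma$ have the same color.

The contours that are not weak have at most $Ch$ edges in total. By (\ref{eq:grid}), (\ref{eq:weak}) and $1<q\le2$,
$$\sum_\Gamma|A_\Gamma|\le\sum_\Gamma|\Gamma|^q\le Ch^q+2\tau .$$
Discard the points in these cells, the points in bad cells, and the minority points in good cells. The remaining points are all in $S$ or all outside $S$. By (\ref{eq:count}), the number discarded is at most $Ck(h^q+h+\tau)\le Ck(h^q+\tau)$. Finally, $kh^q=n\,(w(S,J_{\bx}\setminus S)/\Theta)^q$ and $k\tau\lesssim\eps n$.
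\end{proof}

Connectedness of the components now turns the local inequality into a global one.

\begin{lemma}\label{lem:global}
On the events of Lemmas~\ref{lem:cores} and~\ref{lem:local}, every $S\subset I_\alpha$ satisfies
$$\min\{|S|,|I_\alpha\setminus S|\}\lesssim n\Big(\frac{w(S,I_\alpha\setminus S)}{\Theta}\Big)^q+\eps n .$$
\end{lemma}
\begin{proof}
If $\bx$ is $\alpha$-dense, then $J_{\bx}\subset I_\alpha$ by (\ref{eq:flat}). So there is a number $b\ge\eps n$, at most $L^C$ times the right-hand side above, such that $\min\{|J_{\bx}\cap S|,|J_{\bx}\setminus S|\}\le b$ for all such $\bx$. Put
$$t=\max\{e\lambda_1,\ Cb/(nr^m)\},$$
with $C$ so large that $B(\bx,r_0)$ contains more than $2b$ observations for every net point with $f_\alpha(\bx)\ge t/e$. Note that $nt\lesssim b$.

Each such net point has exactly one of two types, according to whether $|J_{\bx}\cap S|\le b$ or $|J_{\bx}\setminus S|\le b$. If two of them satisfy $\norm{\bx-\bx'}\le3r_0$, then $M\cap B(\bx',r_0)\subset Q_{\bx}\cap Q_{\bx'}$, so they have the same type. By (R2), any path in $\{f_\alpha\ge t\}$ can be followed by a chain of such net points with steps of length at most $3r_0$. By (R3), all net points within distance $r_0$ of $\{f_\alpha\ge Lt\}$ therefore have the same type. There are $\lesssim1$ of them. So all but $\lesssim b$ of the observations in $\{f_\alpha\ge Lt\}$ are on one side of the cut.

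Every other index in $I_\alpha$ is low, or its observation lies in $B(\bx,r_0)$ for a net point with $\lambda_1\le f_\alpha(\bx)\le eLt$. The number of these indices is $\lesssim\eps n+nt\lesssim b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The events of Lemmas~\ref{lem:cores} and~\ref{lem:local} do not depend on $\gamma$, and both hold with probability at least $1-k/(L\eps n)$. Assume that they do. Write $\gamma=g\gamma_n=gn/\Theta$ with $g\ge L^{C_*}$, and let $I=I_\alpha$.

Both sides of a balanced cut of $I$ have at least $n/(64L)$ points. Since $\eps\le L^{-5C_*}$, Lemma~\ref{lem:global} gives $\Theta\lesssim H_I$. By Lemma~\ref{lem:cores},
$$2W_I+\frac{|I|R_I}{\gamma}\lesssim\Theta\big(\eps^{1/q}+g^{-1}\big).$$
As $d\le L$ and $C_*$ is large, Theorem~\ref{thm:det}(a) applies. It gives a point $\bc_\alpha$ and a fused set $F\subset I$.

Let $S=I\setminus F$ and $s=|S|/n$. By (\ref{eq:cut}),
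$$w(S,F)\le3W_I+\frac{2R_I|S|}{\gamma}\lesssim\Theta\big(\eps^{1/q}+s/g\big).$$
Since $|S|<|F|$, Lemma~\ref{lem:global} now yields
$$s\le L^C\big(\eps+(s/g)^q\big)\le L^C\eps+s/2 .$$
Hence $s\lesssim\eps$. Together with Lemma~\ref{lem:cores}(b) and $K\le L$, this proves (i).

By (\ref{eq:center}) and Lemma~\ref{lem:cores}(c),(d),
$$\norm{\bc_\alpha-\mu_\alpha}\lesssim g\,\eps^{1/q}+\sqrt\eps .$$
If $g\le L^{-C_*}\eps^{-1/q}$, this gives $\norm{\bc_\alpha-\mu_\alpha}<1/(2L)$, so the $\bc_\alpha$ are distinct by (R4). The cluster at each $\bc_\alpha$ has at least $n/(4L)$ points. All other clusters together have at most $L^{C_*}\eps n<n/(4L)$ points. So the clusters at $\bc_1,\ldots,\bc_K$ are the $K$ largest, and (ii) follows from (i). \hfill$\blacksquare$

\section{Gaussian Mixtures and Noisy Shapes}\label{sec:examples}

Fix $d\ge2$, $K\ge2$, $\phi\ge0$, proportions $\pi_\alpha>0$ and positive definite matrices $\Sigma_\alpha$. Fix also disjoint compact connected sets $T_\alpha\subset\R^d$, and probability measures $P_\alpha$ on them with distinct means. We assume that, for some $b>0$,
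$$P_\alpha(B(\by,t))\ge t^b\qquad(\by\in T_\alpha,\ 0<t\le1/2).$$
An observation with label $\alpha$ is a point drawn from $P_\alpha$ plus independent $N(0,\sigma^2\Sigma_\alpha)$ noise. Single points $T_\alpha$ give a Gaussian mixture, and two interlocking arcs give the half-moon data. Define
$$\delta_\alpha(\bx)=\min_{\by\in T_\alpha}\norm{\Sigma_\alpha^{-1/2}(\bx-\by)},\qquad\kappa=\min_{\alpha\ne\beta}\ \min_{\bx\in\R^d}\ \max\{\delta_\alpha(\bx),\delta_\beta(\bx)\}>0 .$$
If all $\Sigma_\alpha$ are the identity, then $\kappa$ is half the least distance between two of the sets. In this section $m=d$, and constants may depend on the fixed objects above but not on $\sigma$, $n$ or $k$.

\begin{lemma}\label{lem:shapes}
As $\sigma\to0$, $\eps^*=\exp(-(1+o(1))\kappa^2/(2\sigma^2))$. If $\eps$ is small enough and $1/\log(1/\eps)\le\sigma\le1$, then the mixture is $(L,\eps)$-regular with $M=\R^d$, $\Lambda=2$ and $L=\log^C(1/\eps)$.
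\end{lemma}
\begin{proof}
For $\sigma\le1$ and $\delta=\delta_\alpha(\bx)$ we have
\begin{equation}\label{eq:density}
c\Big(\frac{\sigma^2}{2+\delta}\Big)^b\sigma^{-d}e^{-\delta^2/(2\sigma^2)}\le f_\alpha(\bx)\le C\sigma^{-d}e^{-\delta^2/(2\sigma^2)} .
\end{equation}
For the lower bound, integrate only over the part of $T_\alpha$ within distance $\sigma^2/(2+\delta)$ of a point that attains $\delta_\alpha(\bx)$.

The rule that minimizes $\delta_\alpha(\ba_i)$ errs only if the standardized noise has norm at least $\kappa/\sigma$. This bounds $\eps^*$ from above. For the reverse bound, take $\alpha,\beta,\bx$ attaining $\kappa$, and integrate $\min\{f_\alpha,f_\beta\}$ over $B(\bx,\sigma^2)$ using (\ref{eq:density}).

Conditions (R1) and (R4) are immediate. By (\ref{eq:density}), the tail bound in (R2) holds, and $\norm{\bx}+\delta_\alpha(\bx)\le C\sqrt{\log(1/\eps)}$ on $\{f_\alpha\ge\eps\}$. Since $\norm{\nabla\log f_\alpha(\bx)}\le C(1+\norm{\bx})/\sigma^2$, the Lipschitz bound follows. Finally, if $f_\alpha(\bx)\ge\eps$, then (\ref{eq:density}) gives $f_\alpha\ge f_\alpha(\bx)/L$ on the set $\{\delta_\alpha\le\max\{\delta_\alpha(\bx),\sigma\}\}$. This set contains $\bx$ and $T_\alpha$, and it is path connected because $T_\alpha$ is connected. This proves (R3).
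\end{proof}

\subsection{The Optimal Error Exponent}

\begin{corollary}\label{cor:shapes}
There are constants $C$ and $\sigma_0>0$ such that the following holds. Let $\sigma\le\sigma_0$ and $C\sigma^{-2}\le k\le n\eps^*$. With probability at least $1-\sigma k/(n\eps^*)$,
$$\err(\gamma)\le\sigma^{-C}\eps^*\qquad\mbox{for all $\gamma$ with}\quad\sigma^{-C}\le\gamma/\gamma_n\le\sigma^{C}(\eps^*)^{-(1-1/d)} .$$
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:shapes}, $\log(1/\eps^*)\asymp\sigma^{-2}$. Apply Theorem~\ref{thm:main} with $\eps=\eps^*$.
\end{proof}

The error bound is $\exp(-(1+o(1))\kappa^2/(2\sigma^2))$, and by Proposition~\ref{prop:lower} no method has a better exponent. For spherical Gaussians it is $\exp(-(1+o(1))\Delta^2/(8\sigma^2))$. One may also fix $\sigma$ and $k$ and let $n\to\infty$, and then the probability tends to one.

\begin{remark}
Theorem~\ref{thm:main} also covers components with sharp boundaries. Let $M$ be a disjoint union of closures of bounded connected Lipschitz domains in $\R^d$, $d\ge2$. Suppose that each carries one component, with a Lipschitz density bounded away from zero, and that the means are distinct. Then $\eps^*=0$, and the mixture is $(C\log(1/\eps),\eps)$-regular for all small $\eps$. So the model (\ref{eq:model})--(\ref{eq:weights}) fuses almost all of each component exactly, without the star-shapedness assumed by \citet{dunlap22}.
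\end{remark}

\subsection{The Threshold for Perfect Recovery}

\begin{corollary}\label{cor:perfect}
Consider a Gaussian mixture, so that $T_\alpha=\{\mu_\alpha\}$, and let $\sigma^2=\kappa^2/(2\theta\log n)$ for a fixed $\theta>0$. The following hold with probability tending to one as $n\to\infty$.
\begin{itemize}
\item[(i)] If $\theta<1$, any given clustering method has positive error.
\item[(ii)] If $\theta>1$, $\mathcal{E}$ is the symmetric graph and $C\log n\le k\le n^{o(1)}$, then $\err(\gamma)=0$ for all $\gamma\ge\gamma_n\log^Cn$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $\eps^*=n^{-\theta+o(1)}$, so (i) follows from Proposition~\ref{prop:lower}. For (ii), we first show that the connected components of the graph are the $K$ classes, as in \citet{maier09} for separated clusters.

Put $\kappa_0=\kappa/\sqrt\theta<\kappa$ and fix a small $\eta>0$. With probability tending to one, $\delta_{z_i}(\ba_i)\le\kappa_0+\eta$ for all $i$. So different classes are at a distance bounded below independently of $\eta$. Each fixed ball inside $\{\delta_\alpha\le\kappa_0-\eta\}$ contains at least $n^{c\eta}>k$ points of class $\alpha$. Using finitely many such balls, we see that every observation has $k$ others of its class within distance $C\eta$. Hence no edge joins two classes, and every edge has weight at least a positive constant.

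Now condition on the labels. For $z_i=\alpha$, let $\rho_i$ be the distance from $\ba_i$ to its $k$-th nearest neighbor within its class. Suppose that $\norm{\ba_i-\mu_\alpha}<c_1\rho_i$, for a small constant $c_1$. Then $\{\delta_\alpha\le\delta_\alpha(\ba_i)\}$ lies in the interior of $B(\ba_i,\rho_i)$, so $\ba_i$ is equal or adjacent to the point of its class that minimizes $\delta_\alpha$.

Otherwise, a fixed fraction of the volume of $B(\ba_i,\rho_i)$ has $\delta_\alpha<\delta_\alpha(\ba_i)$, and $f_\alpha$ is larger on that part than on the rest. Given $\ba_i$ and $\rho_i$, the $k-1$ nearer points are independent with density proportional to $f_\alpha$ on the ball. So one of them has a smaller value of $\delta_\alpha$, except with probability $e^{-ck}\le n^{-2}$. Descending in $\delta_\alpha$ shows that each class is connected.

Apply Theorem~\ref{thm:main}(i) with $\eps=k/n$. Each class $I$ has a fused subset $F$ whose complement $S=I\setminus F$ has $n^{o(1)}$ points. Since $W_I=0$ and $R_I\le C$, (\ref{eq:cut}) gives $w(S,F)\le C|S|/\gamma\le n^{-1/d+o(1)}$. This is less than the weight of one edge, so $S$ is empty. By (\ref{eq:center}), each class fuses at its sample mean, and these means are distinct.
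\end{proof}

\subsection{The Number of Neighbors}

The last result shows that the condition $k\ge C\sigma^{-2}$ in Corollary~\ref{cor:shapes} is necessary up to the constant. The proof uses a configuration from \citet{balister05}.

\begin{proposition}\label{prop:k}
For a Gaussian mixture with fixed $\sigma\le1$ and fixed $k$,
$$\liminf_{n\to\infty}\ \E\,\inf_{\gamma>0}\err(\gamma)\ge e^{-Ck}.$$
\end{proposition}
\begin{proof}
We have $f\asymp\sigma^{-d}$ on $B(\mu_1,\sigma)$. Let $t=\sigma(k/n)^{1/d}$, and pack $cn/k$ disjoint balls $B(\by,5t)$ into this region. In each shell $B(\by,5t)\setminus B(\by,4t)$ choose at most $C$ disjoint small balls of radius $ct$, so that every point of the inner sphere has one of them entirely within distance $2t$.

Consider the event that $B(\by,t)$ and each small ball contain exactly $k+1$ observations, while $B(\by,4t)\setminus B(\by,t)$ contains none. All these counts have means $\asymp k$ and are asymptotically independent Poisson variables. So the event has probability at least $e^{-Ck}$ for large $n$.

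On this event, the nearest neighbors of the central $k+1$ points are one another. An observation at distance $D>4t$ from $\by$ has $k$ others within distance $D-2t$, so it has no central neighbor. The central group is therefore isolated in the graph. Its values $\bx_i^*$ lie in $B(\by,t)$ for every $\gamma$, since projecting them onto this ball does not increase the objective. Hence a cluster meets at most one such group, and all but $K$ of the groups consist of errors. Taking expectations completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that convex clustering with the usual sparse weights recovers overlapping, non-convex clusters with nearly the Bayes error. The clusters are the exact level sets of the solution, the guarantee holds along a long interval of the clustering path, and the graph needs only linearly many edges.

Several questions remain. We have not computed the constant $C_*$, so the results do not certify a particular choice such as $k=10$. The constant depends on the intrinsic dimension, and so the results say nothing about noise that fills a space of high dimension. We do not know when the factor $L^{C_*}$ can be replaced by a constant or by $1+o(1)$. Finally, the proof of Theorem~\ref{thm:det} uses the Euclidean norm in the penalty, and it would be useful to extend it to other norms.

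\end{document}
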